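# When Is Data Dredging Free? Necessary and Sufficient Conditions for Inference on Data Adaptive Target Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** An analyst uses a sample to choose a target parameter, estimates it on the same sample, and reports the ordinary Wald interval. Hubbard, Kherad-Pajouh and van der Laan showed that such data dredging is valid, under linearity and Donsker conditions, when the chosen influence curve converges to a fixed limit. We ask exactly which algorithms can dredge in this way, and how much they can discover. We replace the convergence assumption by a necessary and sufficient condition: an effect planted in the direction of a randomly chosen target must be found exactly as often as by guessing. The algorithms that are valid under all local alternatives correspond to volume-preserving maps. With at most three candidate targets they are all blinded analyses, but with four they need not be. We then derive sharp limits on discovery as the number of genes or strata grows. However strong the signal, a valid algorithm that lists $k$ genes can guarantee at most $k/2$ truly associated ones. If half of a population responds to treatment, a valid subgroup search must misclassify 22.7 % of that population. Both bounds are attained, and a single sample split is subject to neither.

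**Keywords:** asymptotic linearity, data adaptive target parameter, data dredging, influence curve, local alternatives, sample splitting, subgroup analysis, variable reduction

## 1 Introduction

In much of biomedical research the question is chosen after the data have been seen. Hubbard et al. [1] formalized the resulting *data adaptive target parameters* and proved three central limit theorems for them. The third uses no sample splitting. It requires the selected influence curve to converge to a fixed limit, so that eventually the selection does not react to noise. Their theorem gives sufficiency only. It leaves open which algorithms may react to noise without harm, and whether such algorithms can find anything.

The literature mostly takes the algorithm as given and repairs the interval, by simultaneous inference (Berk et al. [2]) or by conditioning (Fithian et al. [3]). Another approach bounds the damage through the dependence of the selection on the data (Dwork et al. [4], Russo and Zou [5], Zrnic and Jordan [6], Banerjee [7]). These bounds charge for dependence even when it is harmless. Perry et al. [8] show, for particular selection rules, that widening the naive interval can be worse than methods based on splitting. Fava [9] relaxes the usual regularity conditions, but for the cross-fitted estimator.

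Several cases are known in which no repair is needed. They include asymptotically deterministic selection (Zhao et al. [10]), independent filtering (Bourgon et al. [11]), predictable weights (Fisher [12]) and, for two-sided intervals, the larger of two estimates (Benjamini et al. [13]). The closest mathematical result is that of Üstünel and Zakai [14], who show that quasi-nilpotence of a derivative suffices for a random rotation to preserve Wiener measure. We know of no earlier converse for data dredging, and of no sharp bound on what all valid algorithms can recover. This paper provides both.

### 1.1 Motivating example

Consider the variable reduction problem of [1, Section 4.3]. Each of $d$ genes has a standardized association estimate $X_i\sim N(\theta_i,1)$, independently across genes. An algorithm produces a list of $k$ genes, and the target is the average effect over that list. Taking the $k$ largest estimates ruins the unadjusted interval at moderate sample sizes, as the simulations in [1] show.

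For even $k$, suppose instead that we match the genes at random and list the $k/2$ pairs with the largest values of $|X_i-X_j|$. The selection uses only within-pair differences, and the estimate uses only within-pair sums. These are independent, so the unadjusted interval is exact for every $\theta$, although the selection is highly unstable. If a few genes have large effects, the rule finds them, each accompanied by an irrelevant partner.

Half of this list is wasted, and one might expect a better algorithm to avoid the waste. We show in Section 3.1 that none does.

## 2 Methodology

Let $O_1,\ldots,O_n$ be i.i.d. with distribution $P_0$ in a nonparametric model, and write $\mathbb G_n=\sqrt n(P_n-P_0)$. A *menu* is a family of target parameters $\Psi_c$, $c\in\mathcal C$, with estimators $\hat\Psi_c$ and influence curves $IC_c(P_0)$ of variance $\sigma_c^2>0$. The standardized influence curves $u_c=IC_c(P_0)/\sigma_c$ form a set $\mathcal U$ of unit vectors in $L_0^2(P_0)$.

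An algorithm selects $C_n\in\mathcal C$ using the whole sample and an independent random seed. Put $U_n=u_{C_n}$. Given a standard deviation estimate $\sigma_n$, the Wald statistic is

$$T_n=\sqrt n\,\{\hat\Psi_{C_n}(P_n)-\Psi_{C_n}(P_0)\}/\sigma_n .$$

We take $T_n$ and $U_n$ to be measurable. We retain, in standardized form, the linearity and Donsker assumptions of [1, Theorem 3]:

$$T_n=\mathbb G_nU_n+o_P(1),\qquad \mathcal U\text{ is }P_0\text{-Donsker}.\tag{1}$$

We do not assume that $U_n$ converges.

For $h\in L^2_0(P_0)$, let $P_{n,h}$ be a local alternative with score $h$, that is,

$$\int\Big[\sqrt n\,(dP_{n,h}^{1/2}-dP_0^{1/2})-\tfrac12h\,dP_0^{1/2}\Big]^2\to0 .$$

Write $\Pr_{n,h}$ for probabilities when the sample is drawn from $P_{n,h}$. Taking $h=tu_c$ plants an effect of $t$ standard errors in the direction of target $c$. Given a finite Borel partition $\mathcal B=\{B_j\}$ of $\mathcal U$, with a point $u_j$ chosen in each cell, define the *detection count*

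$$D_n(t;\mathcal B)=\sum_j{\Pr}_{n,tu_j}(U_n\in B_j).$$

**Theorem 1** *Assume (1). For each $\varepsilon>0$, let $\mathcal B_\varepsilon$ be any such partition whose cells have $L^2(P_0)$-diameter at most $\varepsilon$. Then $T_n$ converges in distribution to $N(0,1)$ under $P_0$ if and only if*

$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\,|D_n(t;\mathcal B_\varepsilon)-1|=0\qquad\text{for every }t\in\mathbb R.\tag{2}$$

For a menu with $M$ distinct elements $u_j$ the cells can be single points, and (2) has a direct reading. Choose a target uniformly at random and plant an effect in its direction. The algorithm must then select that target with probability tending to exactly $1/M$, whatever the size of the effect. All proofs are given in the Supplemental Material.

### 2.1 Validity under all local alternatives: a classification of the algorithms

Suppose that $\mathcal U$ lies in a $d$-dimensional subspace of $L_0^2(P_0)$. Identify it with $\mathbb R^d$ through an orthonormal basis $(e_i)$, and put $X_n=(\mathbb G_ne_i)_{i\le d}$. Suppose also that $\sigma_n/\sigma_{C_n}\to1$ in probability, and that for each $\theta\in\mathbb R^d$,

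$$\sqrt n\{\Psi_c(P_{n,\theta})-\Psi_c(P_0)\}/\sigma_c\to\langle\theta,u_c\rangle\quad\text{uniformly in }c .$$

By contiguity, the Wald statistic centered at $\Psi_{C_n}(P_{n,\theta})$ equals $\langle X_n-\theta,U_n\rangle+o_P(1)$ under $P_{n,\theta}$.

Every subsequence has a further subsequence along which $(X_n,U_n)$ converges in distribution under $P_0$, say to $(X,U)$. By Le Cam's third lemma, passing to $P_{n,\theta}$ reweights this limit by $\exp(\langle\theta,X\rangle-|\theta|^2/2)$. The conditional law of $U$ given $X$ is therefore unchanged, and we arrive at the experiment

$$X\sim N(\theta,I_d),\qquad U=u(X,\omega),\qquad Z=\langle X-\theta,U\rangle .\tag{3}$$

Here $\omega$ is an independent seed, and the *rule* $u$ is a measurable map into the unit sphere.

We call a rule **free** if $Z\sim N(0,1)$ for every $\theta$. Thus the Wald statistic is asymptotically standard normal under all these local alternatives exactly when every limit rule is free. When the menu consists of distinct vectors $u_1,\ldots,u_M$, we write $J$ for the selected index and $p_j(x)=\Pr(J=j\mid X=x)$.

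**Theorem 2**

*(a) A rule is free if and only if, for every $t\in\mathbb R$, the map $x\mapsto x-tu(x,\omega)$ preserves Lebesgue measure on average over the seed:*

$$E\,\mathrm{Leb}\{x:x-tu(x,\omega)\in A\}=\mathrm{Leb}(A)\qquad\text{for all Borel sets }A .$$

*(b) A non-randomized, continuously differentiable rule is free if and only if its Jacobian matrix is nilpotent at every point.*

*(c) For a finite menu, a rule is free if and only if, for every $t\in\mathbb R$,*

$$\sum_jp_j(x+tu_j)=1\qquad\text{for almost every }x.\tag{4}$$

*This holds if and only if, almost everywhere,*

$$p_j=\frac1M+\sum_{k\ne j}q_{jk},\tag{5}$$

*where the functions $q_{jk}=-q_{kj}$ are bounded and constant on lines parallel to $u_j-u_k$.*

By (5), every free rule on a finite menu is built from transfers of probability between pairs of targets. The transfer between $j$ and $k$ may use all of the data orthogonal to the difference of their two $z$-statistics. The sufficiency half of (b) is a finite-dimensional form of the result of Üstünel and Zakai [14].

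We use one special case twice. Suppose that target $0$ is a default, and that every other $p_j$ is constant on lines parallel to $u_j-u_0$. Then $\sum_jp_j(x+tu_j)=\sum_jp_j(x+tu_0)=1$, so the rule is free.

### 2.2 Free rules that cannot be carried out by a blinded analyst

A natural way to explore safely is to hide the comparisons among the targets still under consideration. An *elimination rule* starts with the list $L$ of all targets. At each step the analyst sees the seed and the projection of $X$ onto the orthogonal complement of $\{u_j-u_k:j,k\in L\}$, and removes one target from $L$. The last remaining target is reported. Progressive unmasking of this kind is familiar from interactive multiple testing (Lei and Fithian [15]).

**Theorem 3**

*(a) Every elimination rule is free.*

*(b) If $M\le3$, every free rule has almost everywhere the same selection probabilities as some elimination rule.*

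*(c) Let $u_0,\ldots,u_3$ be affinely independent, and read the indices $1,2,3$ cyclically. There is a non-randomized free rule such that, for every $\eta>0$, some $\theta_1,\theta_2,\theta_3\in\mathbb R^d$ satisfy*

$$\frac13\sum_{i=1}^3{\Pr}_{\theta_i}(J=i+1)\ge1-\eta ,$$

*whereas the same average is at most $2/3$ for every elimination rule.*

For four independent $z$-statistics $X_0,\ldots,X_3$, the rule in (c) is

$$J=\begin{cases}1&\text{if }X_2<0<X_3,\\2&\text{if }X_3<0<X_1,\\3&\text{if }X_1<0<X_2,\\0&\text{otherwise.}\end{cases}\tag{6}$$

We borrow this cyclic pattern, and the fixed-point viewpoint in the proof, from work on processes without causal order (Baumeler and Wolf [16, 17], who credit the pattern to Araújo and Feix).

### 2.3 Allowing some loss of coverage

Exact normality may be more than one needs. Let $\xi\sim N(0,1)$ and $\lambda\ge0$. Then $\gamma_\lambda(z)=\Pr(|\xi+\lambda|\le z)$ is the coverage of an interval whose center is biased by $\lambda$ standard errors. We call a rule on a finite menu **$\lambda$-valid** if it satisfies at least one of the following conditions.

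- **(U)** Unconditional coverage at all levels: $\Pr_\theta(|Z|\le z)\ge\gamma_\lambda(z)$ for all $\theta$ and all $z>0$.
- **(C)** Conditional coverage at one level: for one fixed $z>0$, $\Pr_\theta(|Z|\le z,\,J=j)\ge\gamma_\lambda(z)\Pr_\theta(J=j)$ for all $\theta$ and $j$.

For example, (C) with $z=1.96$ and $\lambda=0.65$ asks that a nominal 95 % interval have about 90 % coverage given the selected target. Free rules satisfy (U) for every $\lambda$. In experiment (3), the detection count is

$$D(\theta,t)=\sum_j{\Pr}_{\theta+tu_j}(J=j).$$

**Lemma 1** *Let $t\ge0$. A free rule has $D(\theta,t)=1$. Under (U), $D(\theta,t)\le2\cosh(\lambda t)$. Under (C), $D(\theta,t)\le C(1+\log M)e^{\lambda t}$, where $C$ depends only on $z$ and $\lambda$.*

## 3 Examples

We now treat two examples from [1]. In both, the target is an average effect over a nonempty set $S\subset\{1,\ldots,d\}$, and $u_S=1_S/\sqrt{|S|}$. The selected set is denoted by $\hat S$. All statements concern experiment (3), and $z$ and $\lambda$ stay fixed as $d$ grows.

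Validity is required at every $\theta$. To measure discovery we take $\theta=\mu1_{S^*}$, where $\mu>0$ and $S^*$ is a uniformly random set of size $m$, independent of the seed. The rule may know $m$ and $\mu$.

**Lemma 2** *For every rule, and all $a,b$ with $m-a+b\ge1$,*

$$\Pr\big(|S^*\setminus\hat S|=a,\ |\hat S\setminus S^*|=b\big)\le\frac{\binom da\binom{d-a}b}{\binom dm}\ \sup_\theta D\big(\theta,\mu\sqrt{m-a+b}\big).\tag{7}$$

For a free rule the last factor is one, so the bound does not depend on the strength of the signal.

### 3.1 Inference for the average effect of a data adaptively selected gene list

Let the menu consist of all sets of size $k$. For a single gene, free selection is no better than a random choice.

**Corollary 1** *If $k=1$, the rule is free, and $\theta$ is drawn from any exchangeable distribution, then $\theta_J$ has the same distribution as $\theta_1$.*

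This is a statistical relative of the impossibility results for impartial selection (Holzman and Moulin [18]). For longer lists, we can determine the trade-off between coverage and recovery.

**Theorem 4** *Fix $m$, $k$ and $1\le r\le\min(m,k)$. Let $d\to\infty$, and let $\mu=\mu_d$ satisfy $\lambda\mu\sqrt k/\log d\to\beta\in[0,\infty]$.*

*(a) If $2r-k>\beta$, every sequence of $\lambda$-valid rules has $\Pr(|\hat S\cap S^*|\ge r)\to0$.*

*(b) Suppose that $\mu-2\sqrt{\log d}\to\infty$. If $2r\le k$ or $2r-k<\beta$, there are rules satisfying both (U) and (C) for which $\Pr(|\hat S\cap S^*|\ge r)\to1$. If $2r\le k$, these rules can be taken free.*

Under the signal condition in (b), the number of recoverable genes is therefore

$$\min\Big\{m,\ k,\ \Big\lfloor\frac{k+\beta}2\Big\rfloor\Big\}.$$

The only case left undecided is the boundary where $\beta>0$ and $(k+\beta)/2$ is an integer. For free rules we may take $\lambda=\beta=0$, so the pairing rule of Section 1.1 is optimal.

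The bound already matters at realistic sizes. With $m=k=15$ and $d=20{,}000$, (7) shows that a free rule lists nine or more of the associated genes with probability below $4\times10^{-7}$, for every $\mu$.

For comparison, let $m\ge k$ and select the top $k$ genes on half of the sample, where the statistics are $N(\theta/\sqrt2,I_d)$. All $k$ are correct with probability tending to one once $\mu-2\sqrt{\log d}\to\infty$, and the other half gives an exact interval. A $\lambda$-valid rule needs $\mu\ge(1-o(1))\sqrt k\,\log d/\lambda$ to do the same. Since $\mu$ is proportional to $\sqrt n$, avoiding the split raises the required sample size from order $\log d$ to order $(\log d)^2$.

### 3.2 Inference for the treatment effect in a data adaptively selected subgroup

As in [1, Section 3.2], let the target be the average treatment effect in a selected subgroup. Suppose that the covariates define $d$ equally likely strata, whose effect estimators have equal asymptotic variances, and that any nonempty union $S$ of strata may be reported. At a distribution with no treatment effect, the standardized influence curves are the vectors $u_S$. The set $S^*$ now consists of the responding strata, and $|\hat S\triangle S^*|/d$ is the misclassified fraction of the population.

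Let $H(x)=-x\log x-(1-x)\log(1-x)$. For $\tau\in(0,1)$, let $\delta^*(\tau)$ be the unique solution in $(0,\min(\tau,1-\tau))$ of

$$H(\delta)+\delta\log2=H(\tau).\tag{8}$$

**Theorem 5** *Let $d\to\infty$ and $m/d\to\tau\in(0,1)$.*

*(a) If $\delta<\delta^*(\tau)$, every sequence of free rules has $\Pr(|\hat S\triangle S^*|\le\delta d)\to0$, whatever the values $\mu=\mu_d$. The same holds for $\lambda$-valid rules when $\lambda\mu=o(\sqrt d)$.*

*(b) If $\delta>\delta^*(\tau)$ and $\mu/\sqrt{\log d}\to\infty$, there are free rules with $\Pr(|\hat S\triangle S^*|\le\delta d)\to1$.*

When half of the population responds, $\delta^*(1/2)\approx0.227$. A rule with exactly valid unadjusted inference can thus classify 77.3 % of the population correctly, and no more. Under the signal condition in (b), thresholding on half of the sample classifies every stratum correctly with probability tending to one.

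## 4 Conclusion

Convergence of the selected target is not necessary for valid data dredging. What is necessary and sufficient is that the algorithm find effects planted along its own targets exactly at the chance rate. This permits substantial exploration, including some that no elimination procedure can imitate. It also imposes limits that stronger signals do not remove, because a rule that recovers $S^*$ too well has found an effect planted along its own target.

Three limitations should be noted. The rule in Theorem 5(b) is valid for every $\theta$, but it is tuned to $m$ and $\mu$, and we do not claim that it is computationally efficient. The impossibility results use (U) or (C), and do not cover approximate unconditional coverage at a single level. Finally, we have not determined the best attainable misclassification rate when $\mu$ stays bounded.

## Supplemental Material

We write $\varphi$ and $\varphi_d$ for the standard normal densities on $\mathbb R$ and $\mathbb R^d$.

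### S.1 Proof of Theorem 1

We use three standard facts from [19, Sections 2.1, 3.10 and A.2].

- The Donsker class $\mathcal U$ is totally bounded. Its Gaussian limit $G$ has uniformly continuous paths, and $G^*=\sup_{u}|Gu|$ has all exponential moments.
- Under $P_0$, the log-likelihood ratio of the sample for $P_{n,h}$ is $\Lambda_n=\mathbb G_nh-\|h\|^2/2+o_P(1)$.
- (Le Cam's third lemma.) If $(Y_n,\Lambda_n)\Rightarrow(Y,\Lambda)$ under $P_0$ and $Ee^\Lambda=1$, then under the alternative $Y_n$ converges to the law $A\mapsto E[1\{Y\in A\}e^\Lambda]$.

Let $w_\varepsilon=\sup_{\|u-u'\|\le\varepsilon}|Gu-Gu'|$ and $\eta_\varepsilon(t)=|t|\,E[w_\varepsilon e^{|t|G^*}]$. By dominated convergence, $\eta_\varepsilon(t)\to0$ as $\varepsilon\downarrow0$.

By (1), $T_n$ is tight. Consider a subsequence along which $T_n\Rightarrow T$. Fix $\varepsilon$ and $t$, and let $J_n$ index the cell containing $U_n$. By Prohorov's theorem, every further subsequence has a subsequence along which $(T_n,J_n,\mathbb G_n)\Rightarrow(T,J,G)$ jointly. By (1) and the portmanteau theorem, almost surely

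$$|T|\le G^*,\qquad|T-Gu_J|\le w_\varepsilon .$$

Applying the third lemma to each of the finitely many cells gives

$$D_n(t;\mathcal B_\varepsilon)\to\sum_jE\big[1\{J=j\}e^{tGu_j-t^2/2}\big]=E\,e^{tGu_J-t^2/2}.$$

By the mean value theorem, this limit is within $\eta_\varepsilon(t)$ of $Ee^{tT-t^2/2}$. Hence, along the original subsequence,

$$\limsup_n\big|D_n(t;\mathcal B_\varepsilon)-Ee^{tT-t^2/2}\big|\le\eta_\varepsilon(t).\tag{S1}$$

If $T_n\Rightarrow N(0,1)$, then (S1) along the full sequence gives (2). Conversely, (2) and (S1) show that every subsequential limit satisfies $Ee^{tT}=e^{t^2/2}$ for all $t$, and so is standard normal. ∎

### S.2 Proof of Theorem 2

**(a)** Put $\nu_t(A)=E\,\mathrm{Leb}\{x:x-tu(x,\omega)\in A\}$. For a unit vector $u$,

$$\varphi_d(x-\theta)\,e^{t\langle x-\theta,u\rangle-t^2/2}=\varphi_d(x-tu-\theta).$$

Integrating over $x$ and the seed gives

$$E_\theta\,e^{tZ-t^2/2}=E\int\varphi_d\big(x-tu(x,\omega)-\theta\big)\,dx=(\nu_t*\varphi_d)(\theta).\tag{S2}$$

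If $\nu_t=\mathrm{Leb}$ for all $t$, then $Z$ has the standard normal moment generating function.

Conversely, a free rule has $(\nu_t-\mathrm{Leb})*\varphi_d=0$. The $\nu_t$-measure of any unit ball is at most the volume of a ball of radius $1+|t|$, so $\nu_t$ is a tempered distribution. The Fourier transform of $\varphi_d$ is smooth and nowhere zero. Hence the Fourier transform of $\nu_t-\mathrm{Leb}$ vanishes, and $\nu_t=\mathrm{Leb}$.

**(b)** Let $F_t(x)=x-tu(x)$. If $\nabla u$ is nilpotent everywhere, then $\det\nabla F_t=1$. Also, $F_t$ is proper because $|F_t(x)-x|=|t|$. By Hadamard's theorem, a proper local diffeomorphism of $\mathbb R^d$ is a diffeomorphism. So $F_t$ preserves volume.

Conversely, let the rule be free. Fix $x_0$, and let $\ell\ge1$ be a Lipschitz constant for $u$ on the ball $B(x_0,3)$. For $|t|<1/\ell$, the map $F_t$ is injective on this ball and has positive Jacobian determinant there. Two points with the same image are at distance at most $2|t|<2$. Thus $F_t^{-1}(F_t(A))=A$ for every open $A\subset B(x_0,1)$, and (a) gives

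$$\mathrm{Leb}(A)=\mathrm{Leb}(F_t(A))=\int_A\det(I-t\nabla u).$$

By continuity, $\det(I-t\nabla u(x_0))=1$ for all small $t$. All eigenvalues of $\nabla u(x_0)$ are therefore zero.

**(c)** The measure $\nu_t$ has density $\sum_jp_j(x+tu_j)$, so freeness is equivalent to (4). If (5) holds, then $q_{jk}(x+tu_j)=-q_{kj}(x+tu_k)$. The terms cancel in pairs, which gives (4).

For the converse we use an averaging argument of the kind used for periodic decompositions [20]. We claim that if $f_1,\ldots,f_M\in L^\infty$ satisfy $\sum_jf_j(\cdot+tu_j)=0$ for all $t$, then $f_j=\sum_{k\ne j}q_{jk}$ with $q_{jk}$ as in (5). Applying this to $f_j=p_j-1/M$ proves the theorem.

The claim is trivial for $M=1$. For $M>1$, translating by $-tu_M$ and averaging over $t\in[0,T]$ gives

$$f_M=-\sum_{k<M}\frac1T\int_0^Tf_k\big(\cdot+t(u_k-u_M)\big)\,dt .$$

Along some sequence $T\to\infty$, the $k$-th average converges weak-star in $L^\infty$ to a limit $g_k$, for every $k<M$. Translation by $s(u_k-u_M)$ changes that average by at most $2|s|\,\|f_k\|_\infty/T$. So $g_k$ is invariant under these translations, and by Fubini's theorem it has a version constant on the corresponding lines.

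We now have $f_M=-\sum_{k<M}g_k$, and

$$\sum_{k<M}(f_k-g_k)(\cdot+tu_k)=\sum_{k<M}f_k(\cdot+tu_k)+f_M(\cdot+tu_M)=0 .$$

Apply the induction hypothesis to the functions $f_k-g_k$, and set $q_{kM}=-q_{Mk}=g_k$. ∎

### S.3 Proof of Theorem 3

**(a)** Fix $x$, $t$ and the seed, and let $\Gamma(j)$ be the target reported when the data are $x+tu_j$. Let $L_0$ be the full list. The points $x+tu_j$, $j\in L_0$, look identical at the first step, so they all lead to the same list $L_1$. Those with $j\in L_1$ also look identical at the second step, so they lead to the same list $L_2$, and so on.

Thus $\Gamma(L_i)\subset L_{i+1}$ for $i\le M-2$, and $L_{M-1}$ is a single point. It follows that $\Gamma$ has exactly one fixed point and no other cycle. Averaging the number of fixed points over the seed gives (4).

**(b)** The case $M\le2$ is immediate from (5). Let $M=3$. Three distinct unit vectors are not collinear, so their differences span a plane $\Pi$. Write $x=(w,y)\in\Pi^\perp\times\Pi$. Then $q_{jk}$ depends only on $w$ and on a nonzero linear form $y_{jk}$ on $\Pi$ that vanishes at $u_j-u_k$. Define

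$$a_{jk}(w)=\operatorname*{ess\,inf}_yq_{jk}(w,y),\qquad r_{jk}=q_{jk}-a_{jk}\ge0,\qquad\pi_j(w)=\tfrac13+\sum_{k\ne j}a_{jk}(w).$$

For fixed $j$, the two forms $y_{jk}$ are coordinates on $\Pi$. The essential infimum of the sum in (5) is therefore the sum of the essential infima, and $\pi_j=\operatorname*{ess\,inf}_yp_j\ge0$.

By antisymmetry, $\pi_{jk}=r_{jk}+r_{kj}$ depends only on $w$. Moreover,

$$p_j=\pi_j+\sum_{k\ne j}r_{jk},\qquad\sum_j\pi_j+\sum_{j<k}\pi_{jk}=1 .$$

After seeing $w$, the analyst commits to $j$ with probability $\pi_j$, or retains the pair $\{j,k\}$ with probability $\pi_{jk}$. In the second case $y_{jk}$ becomes visible, and $j$ is reported with probability $r_{jk}/\pi_{jk}$. This elimination rule has selection probabilities $p_j$.

**(c)** Choose linear forms $y_1,y_2,y_3$ with $y_i(u_k-u_0)=1\{i=k\}$. The three sets $A_i=\{y_{i+1}<0<y_{i+2}\}$ are pairwise disjoint, and $A_i$ is invariant along $u_i-u_0$. Report $i$ on $A_i$, and report $0$ elsewhere. This rule is free by the special case noted after Theorem 2.

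Choose $b$ with $y_i(b)=-1$ for all $i$, and put $\theta_i=s(b+2u_i-2u_0)$. At $\theta_i$, the form $y_i$ equals $s$ and the other two equal $-s$. Hence $\Pr_{\theta_i}(X\in A_{i+1})\to1$ as $s\to\infty$.

For an elimination rule, couple the three experiments through a common seed and a common noise vector $W$. The three data points are then $x+tu_i$, with $x=s(b-2u_0)+W$ and $t=2s$. By the proof of (a), $\Gamma$ has no cycle of length three. So at most two of the events $\Gamma(i)=i+1$ occur, and taking expectations gives the bound $2/3$. ∎

### S.4 Proof of Lemma 1

By (S2), $D(\theta,t)=E_\theta e^{tZ-t^2/2}$. This equals one for a free rule. Under (U), $|Z|$ is stochastically no larger than $|\xi+\lambda|$, so

$$D(\theta,t)\le2e^{-t^2/2}E_\theta\cosh(tZ)\le2e^{-t^2/2}E\cosh\{t(\xi+\lambda)\}=2\cosh(\lambda t).$$

For (C), and again in Section S.6, we use the following comparison. Let $f$ be even, with locally absolutely continuous derivative. Then

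$$f''\le\lambda^2f\ \text{ a.e. on }[0,a]\quad\Longrightarrow\quad f(s)/\cosh(\lambda s)\text{ is nonincreasing on }[0,a].\tag{S3}$$

Indeed, $f'(s)\cosh(\lambda s)-\lambda f(s)\sinh(\lambda s)$ vanishes at zero and has derivative $(f''-\lambda^2f)\cosh(\lambda s)$.

*Step 1: a positive kernel.* Let $\kappa(y)=\varphi(y)\{\gamma_\lambda(z)-1(|y|\le z)\}$. This function is even, and $\int\kappa(y)e^{\pm\lambda y}dy=0$. Write $\operatorname{sh}(a)=\sinh(\lambda a)/\lambda$, read as $a$ when $\lambda=0$, and define

$$K(y)=\int_y^\infty\kappa(w)\operatorname{sh}(w-y)\,dw .$$

Then $K''-\lambda^2K=\kappa$ almost everywhere. The same integral over the whole line is zero, so $K$ is even. For $y\ge z$,

$$K(y)=\gamma_\lambda(z)\,\varphi(y)\int_0^\infty e^{-ya-a^2/2}\operatorname{sh}(a)\,da .$$

The last integral is bounded in $y$. Restricting it to $a\le1/(1+y)$ shows that it is at least a positive multiple of $(1+y)^{-2}$. On $[0,z]$ we have $\kappa\le0$, so (S3) and $K(z)>0$ give $K>0$ there. Consequently, for positive constants depending only on $z$ and $\lambda$,

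$$c_1\,\frac{\varphi(y)}{1+y^2}\le K(y)\le c_2\,\varphi(y)\qquad\text{for all }y.\tag{S4}$$

*Step 2: growth of one selection probability.* Fix $\theta$ and $j$. Let $W$ be standard normal on $u_j^\perp$, and put $g(y)=E\,p_j(\theta+yu_j+W)\in[0,1]$. Then $\Pr_{\theta+su_j}(J=j)=(g*\varphi)(s)$. Condition (C) at $\theta+su_j$ says that $(g*\kappa)(s)\le0$.

If $g=0$ almost everywhere, target $j$ contributes nothing. Otherwise $h=g*K$ is positive and twice continuously differentiable, and $h''\le\lambda^2h$ on $\mathbb R$. So $v=h'/h$ satisfies $v'\le\lambda^2-v^2$.

Suppose that $v(s_0)>\lambda$. Then $v>\lambda$ on $(-\infty,s_0]$, and the positive function $1/(v-\lambda)$ has derivative at least one on that half-line. This is impossible. Hence $v\le\lambda$, and $h(t)\le e^{\lambda t}h(0)$.

*Step 3: summation.* Split the integral defining $(g*\varphi)(t)$ at $|y|=R$. By (S4) and Step 2,

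$${\Pr}_{\theta+tu_j}(J=j)\le\frac{1+R^2}{c_1}\,h(t)+e^{-R^2/2}\le\frac{c_2}{c_1}(1+R^2)\,e^{\lambda t}\,{\Pr}_\theta(J=j)+e^{-R^2/2}.$$

Take $R^2=2\log M$ and sum over $j$. ∎

### S.5 Proofs of Lemma 2 and Corollary 1

For a pair $(S^*,S)$, put $A=S^*\setminus S$ and $B=S\setminus S^*$. The triple $(A,B,S)$ determines the pair. If $|A|=a$ and $|B|=b$, then

$$\mu1_{S^*}=\mu(1_A-1_B)+tu_S,\qquad t=\mu\sqrt{m-a+b}.$$

For fixed $(A,B)$, the sum of $\Pr_{\mu1_{S^*}}(\hat S=S)$ over all compatible pairs is therefore at most $D(\mu(1_A-1_B),t)$. There are $\binom da\binom{d-a}b$ choices of $(A,B)$, and each $S^*$ has probability $1/\binom dm$. This proves Lemma 2.

For Corollary 1, let $f$ be bounded and measurable. By (5),

$$Ef(\theta_J)=Ef(\theta_1)+\sum_{j<l}E\big[q_{jl}(X)\{f(\theta_j)-f(\theta_l)\}\big].$$

Interchanging coordinates $j$ and $l$ preserves the joint law of $(\theta,X)$. It moves $X$ parallel to $u_j-u_l$, so it leaves $q_{jl}(X)$ unchanged, and it reverses the sign of the other factor. Each term in the sum is therefore zero. ∎

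### S.6 Proof of Theorem 4

**(a)** For an overlap of size $r'\ge r$, apply (7) with $a=m-r'$ and $b=k-r'$. The combinatorial factor is $O(d^{\,k-2r'})$. Since $M\le d^k$, Lemma 1 bounds the other factor by $d^{\,\beta+o(1)}$. The product tends to zero, and there are boundedly many values of $r'$.

**(b)** If $2r\le k$, set $(k_1,k_2,\eta)=(k-2r,\ r,\ 0)$. Otherwise set $k_1=2r-k$, $k_2=k-r$ and $\eta=\lambda\sqrt k/k_1$. In both cases $k_1+2k_2=k$. The rule combines the exponential mechanism [21] with pairing.

1. Draw a set $A$ of $k_1$ genes with probability proportional to $\exp(\eta\sum_{i\in A}X_i)$.
2. Match the remaining genes uniformly at random, discarding one if their number is odd.
3. Report $A$ together with the $k_2$ pairs that have the largest values of $|X_i-X_j|$.

*Validity.* Fix an outcome of all three steps, with reported set $S$. Fix also the component of $X$ orthogonal to $u_S$, and let $s=\langle X-\theta,u_S\rangle$ vary. Every matched pair lies inside $S$ or outside $S$, so no within-pair difference depends on $s$. The probability of the outcome is thus either zero for all $s$ or of the form

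$$\rho(s)=\Big(\sum_{|A'|=k_1}w_{A'}\,e^{-\lambda_{A'}s}\Big)^{-1},\qquad w_{A'}>0,\qquad\lambda_{A'}=\frac{\eta\,|A'\setminus S|}{\sqrt k}\in[0,\lambda].$$

The function $\log\rho$ is concave, with slope in $[0,\lambda]$. Hence $\rho''\le\lambda^2\rho$, and by (S3) the ratio $\{\rho(s)+\rho(-s)\}/\cosh(\lambda s)$ is nonincreasing on $[0,\infty)$.

Up to a constant, this ratio is the conditional density of $|Z|$ divided by the density of $|\xi+\lambda|$. So $|Z|$ is conditionally stochastically no larger than $|\xi+\lambda|$. Averaging gives both (U) and (C). If $\eta=0$, then $\rho$ is constant and the rule is free.

*Recovery in the first step.* If $\eta=0$, then $A$ is independent of $X$ and misses $S^*$ with probability tending to one.

Otherwise $k_1<\beta$, so $\eta\mu\ge(1+c)\log d$ eventually, for some $c>0$. The expected total weight of the sets not contained in $S^*$ is

$$e^{\eta\mu k_1}\sum_{l=1}^{k_1}O\big(d^{\,l}e^{-\eta\mu l}\big)=o\big(e^{\eta\mu k_1}\big).$$

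A fixed subset of $S^*$ of size $k_1$ has weight $e^{\eta\mu k_1}$ times a lognormal variable whose law does not depend on $d$. Hence $A\subset S^*$ with probability tending to one. In either case, at least $k_2$ genes of $S^*$ remain.

*Recovery in the pairing steps.* Fix a set $A$ that leaves at least $k_2$ genes of $S^*$. With probability tending to one, all of the following hold:

- Each remaining gene of $S^*$ is matched to a null gene.
- The absolute differences of these pairs, which are $\mu+O_P(1)$, exceed $2\sqrt{\log d}+1$.
- All null pairs have absolute differences below $2\sqrt{\log d}+1$, by a union bound for $N(0,2)$ variables.

Each selected pair then contains a gene of $S^*$. When $\eta>0$, draw the matchings in advance and take a union bound over the boundedly many $A\subset S^*$. The overlap is $k_2=r$ in the first case and $k_1+k_2=r$ in the second. ∎

### S.7 Proof of Theorem 5

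**(a)** Since $M\le2^d$ and $|S|\le d$, Lemma 1 bounds the last factor of (7) by $e^{o(d)}$, uniformly in $a$ and $b$. Summing over $a+b\le\delta d$ gives

$$\Pr(|\hat S\triangle S^*|\le\delta d)\le e^{o(d)}\binom dm^{-1}\sum_{l\le\delta d}\binom dl2^l\le\exp\big\{d\,[H(\delta)+\delta\log2-H(\tau)+o(1)]\big\}.$$

This tends to zero when $\delta<\delta^*(\tau)$.

**(b)** We may assume that $\delta<\min(\tau,1-\tau)$. Let $l=\lfloor\delta d/2\rfloor$. Call a pair of sets $(R,S)$ *admissible* if $|R|=|S|=m$ and $|R\setminus S|=l$.

*Step 1: three counts.* The number of admissible pairs with a given $R$ is $N=\binom ml\binom{d-m}l$. By symmetry and double counting, the number with a given attainable value of $1_R-1_S$ is

$$N_-=N\binom dm\Big/\Big\{\binom d{2l}\binom{2l}l\Big\}.$$

Since $\delta>\delta^*(\tau)$, Stirling's formula gives $N_-\le N$ for large $d$. The number with a given attainable value of $1_R+1_S$ is $N_+=\binom{2l}l$. This is also at most $N$ for large $d$, because $2l\le m$.

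*Step 2: tubes.* Let the default target be the whole population, so that $u_0=\mathbf 1/\sqrt d$. Put $\rho=\sqrt{m/d}$ and $w=\rho(1-\rho)/16$. For each admissible pair, define

$$\mathcal T(R,S)=\big\{x:\ \|x/\mu-1_R-t(1_S-\rho\mathbf 1)\|_\infty<w\ \text{ for some }t\in\mathbb R\big\}.$$

This set is invariant along $u_S-u_0=(1_S-\rho\mathbf 1)/\sqrt m$.

We claim that no point lies in more than $N$ tubes. Let $x\in\mathcal T(R,S)$ with parameter $t$, and let $\mathcal T(R',S')$ be any tube containing $x$, with parameter $t'$. Averaging over coordinates gives $|t-t'|\rho(1-\rho)<2w$, so $|t-t'|<1/8$. Therefore

$$\|(1_R+t1_S)-(1_{R'}+t1_{S'})\|_\infty<2w+\tfrac18<\tfrac14 .\tag{S5}$$

There are three cases, determined by $t$ alone.

- If $|t-1|<1/4$, the integer vectors $1_R+1_S$ and $1_{R'}+1_{S'}$ are within $1/2$ of each other, and so are equal. This leaves at most $N_+$ pairs $(R',S')$.
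- If $|t+1|<1/4$, the same argument gives $1_R-1_S=1_{R'}-1_{S'}$. This leaves at most $N_-$ pairs.
- Otherwise, any coordinate in $R\triangle R'$ would violate (S5). So $R'=R$, which leaves at most $N$ pairs.

The claim follows from Step 1.

*Step 3: the rule.* Report a set $S$ of size $m$ with probability

$$p_S(x)=\frac1N\,\#\{R:(R,S)\text{ is admissible and }x\in\mathcal T(R,S)\}.$$

By the claim, these probabilities sum to at most one. Give the remaining probability to the whole population. Each $p_S$ is constant along $u_S-u_0$, so the rule is free by the special case noted after Theorem 2.

Since $\mu/\sqrt{\log d}\to\infty$ and $w$ is bounded away from zero, $\|X-\mu1_{S^*}\|_\infty<\mu w$ with probability tending to one. On this event $X$ lies in all $N$ tubes $\mathcal T(S^*,S)$, and hence in no others. The reported set then forms an admissible pair with $S^*$, so $|\hat S\triangle S^*|=2l\le\delta d$. ∎
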